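\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Eliminating Never Best Responses One at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite game a strategy may be eliminated as a never best response on
account of better responses that disappear in the same round. Apt (2005)
introduced a conservative reduction that forbids this. Its transfinite
iterations amount to removing one strategy at a time. We ask whether they can
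reach every outcome of the usual reduction.

The answer depends on the beliefs. It is negative for pure beliefs with two
players, and for independent, countably supported beliefs with three players.
For bounded payoffs and correlated, countably supported beliefs it is positive
unless there is an inner model with a measurable cardinal, and the existence of
a counterexample is equiconsistent with a measurable cardinal. In all three
counterexamples the conservative reduction is order independent and the usual
one is not.

If the strategy sets lie in Euclidean spaces, and the payoffs are bounded and
continuous in the player's own strategy on finitely many semialgebraic pieces,
then the answer is positive in ZFC for all three kinds of beliefs.
\end{abstract}

\section{Introduction}

The rationalizable strategies of Bernheim \cite{Ber84} and Pearce \cite{Pea84}
are found by repeatedly discarding never best responses (NBR). Apt \cite{Apt05}
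studied this process for arbitrary games, allowing each round to discard only
some NBR. He distinguished three reduction relations, according to where the
better responses must be found. If they may come from the initial game, then
under a mild assumption on the beliefs the outcome is unique. The other two
relations can have many outcomes. In the usual one, $\to$, the better responses
come from the current game. In the conservative one, $\Ra$, they must also
survive the round.

Apt showed that single steps of $\to$ and $\Ra$ can differ, and that they
coincide when best responses exist in every restriction of the game. This
leaves a natural question. \emph{Do the two relations have the same outcomes,
so that caution costs only time?} Iterating $\Ra$ turns out to be the same as
removing one strategy at a time. So we are asking whether simultaneous
elimination can achieve anything that sequential elimination cannot.

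We answer this question for the three systems of beliefs that \cite{Apt05}
singles out for finite games. In the following list payoffs are bounded and
probability distributions have countable support.

\begin{itemize}
\item For \emph{pure} beliefs the outcomes can differ, already for two players
(Theorem~\ref{thm:zfc}).

\item For \emph{independent} mixed beliefs they can differ for three players
(Theorem~\ref{thm:zfc}).

\item For \emph{correlated} beliefs, and so for mixed beliefs in two-player
games, they always coincide if there is no inner model with a measurable
cardinal (Theorem~\ref{thm:convex}). But if $\kappa$ is measurable and $\kappa$
Cohen reals are added, they differ in some two-player game
(Theorem~\ref{thm:cohen}). So the existence of a counterexample has exactly the
consistency strength of a measurable cardinal.
\end{itemize}

In each counterexample all orders of sequential elimination lead to the same
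outcome, while one simultaneous step leads to another. Hence order independence
cannot in general be checked by removing strategies one by one.

None of this occurs in games with finite-dimensional strategy sets and bounded
payoffs that are continuous in the player's own strategy on finitely many
semialgebraic pieces. For these games we prove in ZFC, for all three systems of
beliefs, that each $\to$ step can be replaced by at most $\omega$ steps of
$\Ra$ (Theorem~\ref{thm:tame}). This covers the Bertrand and Hotelling games of
\cite{Apt05}, in which best responses can fail to exist. It also corrects a
remark made there about the second game.

The conservative reduction goes back to Gilboa, Kalai and Zemel \cite{GKZ90}.
For strict dominance it is compared with the usual one in \cite{DS02} and by
Crescenzi \cite{Cre26}, who characterizes the equivalence of the two
procedures. Hsieh, Qian and Qu \cite{HQQ23} obtain their equivalence for a wide
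range of dominance relations under a condition called forgetfulness-proofness.
Conditions for order independence are given in \cite{Apt07,LQQ20,Man24}. Our
positive results assume neither order independence nor the existence of best
responses or undominated dominators. The difficulty specific to NBR is that the
better response varies with the belief, so one removal may need uncountably
many witnesses.

Our treatment of correlated beliefs is modelled on the work of Kunen,
Szyma\'nski and Tall \cite{KST86} on Baire irresolvable spaces. Convexity of
the beliefs takes the place of their topology. Large cardinals have appeared in
connection with rationalizability in the work of Zoble \cite{Zob25}, which
concerns a different problem, its epistemic characterization.

\section{Preliminaries}

We work in ZFC and follow the framework of \cite{Apt05}. A \df{game}
$H=(T_1,\ldots,T_n,p_1,\ldots,p_n)$ consists of non-empty strategy sets $T_i$
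and payoff functions $p_i:T_1\times\cdots\times T_n\to\R$. It is \df{bounded}
if all $p_i$ are. A \df{restriction} of $H$ is a tuple $G=(S_1,\ldots,S_n)$ of
possibly empty sets $S_i\subseteq T_i$. Inclusions and intersections of
restrictions are taken componentwise, and $S_{-i}:=\prod_{j\ne i}S_j$.

For a real function $u$ we write $\{u>r\}$ for the set of points of its domain
at which it exceeds $r$, and similarly for other inequalities.

\section{Belief structures}

A \df{belief structure} in $H$ gives each player $i$ a set $\B_i$ of beliefs,
an expected payoff function $p_i:T_i\times\B_i\to\R$, and for each restriction
$G$ the set $\B_i(G)\subseteq\B_i$ of beliefs available in $G$. We use the
following property from \cite{Apt05}.

\begin{description}
\item[A] If $G\subseteq G'$, then $\B_i(G)\subseteq\B_i(G')$ for all $i$.
\end{description}

Let $\Delta X$ be the set of countably supported probability distributions on
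$X$. The three \df{standard} belief structures are:
\begin{itemize}
\item \df{pure} beliefs, $\B_i(G)=S_{-i}$,
\item \df{independent} beliefs, $\B_i(G)=\prod_{j\neq i}\Delta S_j$,
\item \df{correlated} beliefs, $\B_i(G)=\Delta S_{-i}$.
\end{itemize}
Expected payoffs are the usual ones, and we use these structures only when
they are finite. All three satisfy \textbf{A}. For two players the last two
coincide. All our results and proofs remain valid if $\Delta X$ is taken to
consist of the finitely supported distributions.

\section{Reductions of games}

Fix a game $H$ and a belief structure in it. Consider restrictions
$G'=(S'_1,\ldots,S'_n)\subsetneq G=(S_1,\ldots,S_n)$. We write
\begin{itemize}
\item $G\to G'$ if for all $i$, $s\in S_i\setminus S'_i$ and $\mu\in\B_i(G)$
there is $s'\in S_i$ with $p_i(s',\mu)>p_i(s,\mu)$,
\item $G\Ra G'$ if such an $s'$ can always be found in $S'_i$.
\end{itemize}

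A \df{sequence} of reductions is a sequence $(G_\alpha)_{\alpha\le\gamma}$ in
which each $G_{\alpha+1}$ is a reduction of $G_\alpha$ and intersections are
taken at limit ordinals. If $G_0=H$, then $G_\gamma$ is \df{reachable}. A
reachable restriction that admits no reduction is an \df{outcome}. A relation
is \df{order independent} in $H$ if it has only one outcome.

\begin{note}\label{note:single}
Assume property \textbf{A}. A restriction is reachable by $\Ra$ iff it is
reachable by $\to$ steps that remove one strategy each. Every outcome of $\Ra$
is an outcome of $\to$.
\end{note}

\begin{proof}
No strategy is better than itself, so a $\to$ step that removes one strategy is
a $\Ra$ step. Conversely, if $G\Ra G'$, remove the strategies outside $G'$
along any well-ordering. The witnesses stay in place, and by \textbf{A} no new
beliefs appear. Finally, if a restriction admits a $\to$ step, it admits one
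that removes a single strategy. So the two relations stop at the same
restrictions.
\end{proof}

We say that $H$, with its belief structure, has the \df{splitting property} if
whenever $G\to G'$, some sequence of at most $\omega$ steps of $\Ra$ leads from
$G$ to $G'$. The two relations then have the same reachable restrictions and
the same outcomes. To establish this property we consider one player at a time.

\begin{definition}
An \df{elimination problem} $(S,U,D)$ consists of a set $S$, a set $U$ of real
functions on $S$, and a set $D\subseteq S$ such that no $u\in U$ attains its
maximum over $S$ at a point of $D$.

A \df{slice} is a non-empty set $\{u>r\}$, with $u\in U$ and $r\in\R$, that is
contained in $D$. A \df{schedule} is a function $f:D\to\N$ that is unbounded on
every slice.
\end{definition}

A step $G\to G'$ determines an elimination problem for each player $i$. Here
$S=S_i$, $D=S_i\setminus S'_i$, and $U$ consists of the functions
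$p_i(\cdot,\mu)$ on $S_i$ with $\mu\in\B_i(G)$.

\begin{lemma}[Splitting]\label{lem:split}
Assume property \textbf{A}. If $G\to G'$ and the elimination problem of each
player has a schedule, then at most $\omega$ steps of $\Ra$ lead from $G$ to
$G'$.
\end{lemma}

\begin{proof}
Let $f_i$ be the schedules, and let $G_k$ have the strategy sets
$S'_i\cup\{f_i\ge k\}$. Then $G_0=G$ and $\bigcap_kG_k=G'$. Suppose $f_i(s)=k$
and $\mu\in\B_i(G_k)$. By \textbf{A} we have $\mu\in\B_i(G)$, so the set of
strategies in $S_i$ that are better than $s$ against $\mu$ is non-empty. Either
it meets $S'_i$, or it is a slice and contains some $s'$ with $f_i(s')>k$.
Hence $G_k\Ra G_{k+1}$ or $G_k=G_{k+1}$. Now delete the repetitions.
\end{proof}

All our counterexamples come from one construction. Let $D$ and $L$ be
non-empty sets. Call a family of functions $u_\ell:D\to[0,\infty)$,
$\ell\in L$, \df{blocking} if for every well-ordering $\prec$ of $D$ there are
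$d\in D$ and $\ell\in L$ such that
\[
u_\ell(d)\ge u_\ell(d')\quad\text{for all } d'\succ d.
\]
Given such a family, let $H_2$ be the two-player game with $T_1=D\cup\{x,a\}$,
$T_2=L\cup\{b\}$, where $x,a,b$ are new elements, and with the payoffs
\[
\begin{array}{c|cc}
 & \ell\in L & b\\ \hline
d\in D & u_\ell(d),\,0 & 0,\,1\\
x & -1,\,1 & -1,\,1\\
a & -1,\,0 & 2,\,1
\end{array}
\]
The game $H_3$ has in addition a third player, with strategy set $L$ and payoff
$0$. The payoffs of the first two players are those of $H_2$, with one
exception. If player 2 chooses $\ell\in L$ and player 3 chooses
$\ell'\ne\ell$, then player 1 receives $-u_\ell(d)$ from $d$, $-1$ from $x$ and
$2$ from $a$.

\begin{lemma}[Separation]\label{lem:sep}
Let $H$ be the game $H_2$ or $H_3$ of a blocking family, with a standard belief
structure. Suppose that no $d\in D$ is a best response in $H$ to any belief.
Then $\Ra$ is order independent in $H$ and $\to$ is not.
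\end{lemma}

\begin{proof}
The pair $(a,b)$, together with any strategy of player 3, is a Nash
equilibrium. So by induction $a$, $b$ and the strategies of player 3 are never
removed. We omit player 3 from the notation for restrictions. Call the joint
strategies $\ell$ in $H_2$, and $(\ell,\ell)$ in $H_3$, \emph{diagonal}.

By assumption $H\to(\{x,a\},L\cup\{b\})$. This restriction is an outcome, since
in it $x$ is a best response to the diagonal strategies and each $\ell$ is a
best response to $x$. By Note~\ref{note:single} it suffices to show that every
outcome $G$ of $\Ra$ equals $(\{a\},\{b\})$. We may assume that $G$ was reached
by removing one strategy at a time.

Suppose $x$ is in $G$. Then no $\ell$ was removed. Also, $x$ is a best response
in $G$ to some belief. Comparison with $a$ shows that this belief is
concentrated on diagonal strategies. Against these every $d\in D$ is better
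than $x$, so all of $D$ was removed. The order of removal well-orders $D$. Take
$d$ and $\ell$ as in the definition of a blocking family. When $d$ was removed,
it was a best response to the diagonal strategy given by $\ell$, a
contradiction.

So $x$ is not in $G$. Then $b$ is better than every $\ell$ against all beliefs
in $G$, and hence player 2 has only $b$ left. Against $b$ the only best
response is $a$.
\end{proof}

\section{Pure and independent beliefs}

\begin{theorem}[Separation I]\label{thm:zfc}
There are bounded games, with strategy sets of cardinality $2^{\aleph_0}$, in
which $\Ra$ is order independent and $\to$ is not,
\begin{enumerate}
\item[(i)] with two players and pure beliefs,
\item[(ii)] with three players and independent beliefs.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a familiar construction of an almost disjoint family of large chromatic
number; compare \cite{EH75}. Let $D=[0,1]$. List the countable subsets of $D$
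with uncountable closure as $(Q_\xi)_{\xi<2^{\aleph_0}}$. Each closure has
cardinality $2^{\aleph_0}$, so we can recursively choose distinct points
$y_\xi\in\overline{Q_\xi}\setminus Q_\xi$. For each $\xi$ choose an injective
sequence in $Q_\xi$ that converges to $y_\xi$, and let $L$ be the set of these
sequences.

Two distinct members of $L$ have finitely many terms in common. Every
uncountable subset of $D$ has a countable dense subset, and so contains all
terms of some member of $L$. For $\ell\in L$ put
\[
u_\ell(\ell(k)):=1-2^{-k-1}\quad(k\in\N),
\]
and let $u_\ell$ vanish elsewhere.

This family is blocking. Given a well-ordering of $D$, its first $\omega_1$
elements contain all terms of some $\ell$. Some $d$ comes after these countably
many terms, and $u_\ell$ vanishes from $d$ onwards. By the Separation
Lemma~\ref{lem:sep} it remains to check that no $d\in D$ is a best response.

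\smallskip\noindent
$(i)$ Take $H_2$. No $u_\ell$ has a maximum, and against $b$ the strategy $a$
is better than $d$.

\smallskip\noindent
$(ii)$ Take $H_3$ and a belief $(\mu,\nu)$ of player 1. The expected payoff of
$d$ is
\[
u(d)=\sum_{\ell\in L}c_\ell\,u_\ell(d),\qquad
c_\ell:=\mu(\ell)\,(2\nu(\ell)-1).
\]
At most one $c_\ell$ is positive. If none is, then $u\le0$ and
$q:=\sum_\ell\mu(\ell)\nu(\ell)\le1/2$. So $a$, which yields $-q+2(1-q)>0$, is
better than $d$.

If $c_\ell>0$, then $u<c_\ell$ on $D$. For $\ell'\neq\ell$ we have
$u_{\ell'}(\ell(k))=0$ for all large $k$, and $\sum_{\ell'}|c_{\ell'}|\le1$.
Hence $u(\ell(k))$ tends to $c_\ell$, and $u$ has no maximum on $D$.
\end{proof}

In $(i)$ one can equally let $L$ consist of all injective sequences in $[0,1]$.
The game then has Polish strategy sets and Borel payoffs.

\section{Correlated beliefs}

Correlated beliefs differ from the other two kinds in that they are closed
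under mixing. This leads to the following property.

\begin{description}
\item[Conv] For all $G$ and $i$ the functions $p_i(\cdot,\mu)$ with
$\mu\in\B_i(G)$ form a convex set, and each of them is bounded above.
\end{description}

It holds in all bounded games with correlated beliefs. Properties \textbf{A}
and \textbf{Conv} also hold in bounded Borel games on Polish spaces with
\df{Borel beliefs}, where $\B_i(G)$ consists of the Borel probability measures
concentrated on a Borel subset of $S_{-i}$.

\begin{theorem}[Equivalence I]\label{thm:convex}
Assume properties \textbf{A} and \textbf{Conv}. The game has the splitting
property if either
\begin{enumerate}
\item[(i)] there is no inner model with a measurable cardinal, or
\item[(ii)] the continuum hypothesis holds and each player has at most
$2^{\aleph_0}$ beliefs.
\end{enumerate}
\end{theorem}

The theorem follows at once from the Splitting Lemma~\ref{lem:split} and the
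next two lemmas. Call a family $I$ of subsets of a set $Z$ a \df{disjointing
ideal} if
\begin{itemize}
\item $I$ is closed under subsets and countable unions, contains all
singletons, and does not contain $Z$,
\item for every family $(X_j)$ of subsets of $Z$ with pairwise intersections in
$I$, there are pairwise disjoint sets $X^*_j\subseteq X_j$ with
$X_j\setminus X_j^*\in I$.
\end{itemize}

\begin{lemma}\label{lem:ideal}
Let $(S,U,D)$ be an elimination problem in which $U$ is convex and each of its
members is bounded above. Suppose that there is no schedule. Then some subset
of $D$ carries a disjointing ideal. Moreover, if the continuum hypothesis
holds, then $|U|>2^{\aleph_0}$.
\end{lemma}

\begin{proof}
Two slices can intersect without containing a common slice, so we cannot treat
slices as open sets. We first use convexity to get around this.

Let $\mathcal G$ be the set of non-negative functions on $S$ of the form
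$r-cu$, where $r\in\R$, $c>0$ and $u\in U$. By convexity $\mathcal G$ is closed
under addition. Every non-empty set $\{g<t\}\subseteq D$ with $g\in\mathcal G$
is a slice. Define the \emph{core} of a slice $W$ by
\[
W^\circ:=\bigcup\bigl\{\,\{g<1/2\}\ \bigm|\ g\in\mathcal G,\
\{g<1\}\subseteq W\,\bigr\}.
\]
So $W^\circ\subseteq W$. A \emph{subslice} of $W$ is any slice contained in
$W$, possibly $W$ itself.

\begin{claim}\label{c:core}
Every subslice of $W$ has a subslice contained in $W^\circ$. If the cores of
$W$ and $W'$ intersect, then $W\cap W'$ contains a slice.
\end{claim}

\begin{proof}
A subslice $\{u>r\}$ of $W$ equals $\{g<1\}$ for
$g=(\sup u-u)/(\sup u-r)\in\mathcal G$. Since $\inf g=0$, the set $\{g<1/2\}$
is the required slice.

Next, let $g$ and $g'$ witness that a point $s$ lies in the cores of $W$ and
$W'$. The set $\{g+g'<1\}$ contains $s$. It is contained in $W\cap W'$ because
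$g,g'\ge0$. So it is a slice.
\end{proof}

\begin{claim}\label{c:glue}
Every family $\mathcal W$ of slices has a subfamily $\mathcal A$ with pairwise
disjoint cores such that each member of $\mathcal W$ has a subslice contained
in the core of a member of $\mathcal A$.
\end{claim}

\begin{proof}
Take a maximal subfamily with pairwise disjoint cores. Cores are non-empty, so
the core of any $W'\in\mathcal W$ meets the core of some $W\in\mathcal A$. Now
apply both parts of Claim~\ref{c:core}.
\end{proof}

Call a slice $W$ \emph{good} if some $f_W:W\to\N$ is unbounded on all subslices
of $W$. Suppose every slice had a good subslice. Apply Claim~\ref{c:glue} to
the good slices, put $f:=f_W$ on $W^\circ$ for $W\in\mathcal A$, and put $f:=0$
elsewhere. Then $f$ would be a schedule. So there is a slice $W_0$ with no good
subslice.

A set is \emph{dense in} $W$ if it meets all subslices of $W$. We say that $W$
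\emph{resolves} a set $A$ if $A$ has two disjoint subsets that are dense in
$W$. The next claim adapts a standard argument on irresolvable spaces, which
goes back to \cite{Hew43}.

\begin{claim}\label{c:irr}
There are a set $A\subseteq W_0$ dense in $W_0$ and a subslice $W_1$ of $W_0$
such that no subslice of $W_1$ resolves $A$.
\end{claim}

\begin{proof}
Suppose not, and let $A\subseteq W_0$ be dense in $W_0$. Every subslice of
$W_0$ then has a subslice that resolves $A$. Apply Claim~\ref{c:glue} to the
subslices of $W_0$ that resolve $A$. For $W\in\mathcal A$ choose disjoint sets
$A^0_W,A^1_W\subseteq A$ dense in $W$. The two sets
\[
\bigcup_{W\in\mathcal A}(A^0_W\cap W^\circ)\quad\text{and}\quad
\bigcup_{W\in\mathcal A}(A^1_W\cap W^\circ)
\]
are disjoint and dense in $W_0$.

So every dense subset of $W_0$ contains two disjoint dense sets. Repeating
this, we get pairwise disjoint sets $A_0,A_1,\ldots$ dense in $W_0$. A function
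equal to $k$ on $A_k$ shows that $W_0$ is good, a contradiction.
\end{proof}

Put $Z:=A\cap W_1$. From now on $W$ ranges over the subslices of $W_1$. We call
the sets $W\cap Z$ \emph{traces}. They are non-empty. Let $I$ consist of the
subsets of $Z$ that contain no trace. Then $Z\notin I$, and $I$ is closed under
subsets.

\emph{Finite unions.} Let $X\in I$. For every $W$ the set $Z\setminus X$ is
dense in $W$. By Claim~\ref{c:irr} the set $X$ is not, so some subslice of $W$
misses $X$. Hence if $X\cup X'$ contains a trace, so does $X'$.

\emph{Countable unions.} Suppose $W\cap Z\subseteq\bigcup_kX_k$ with all
$X_k\in I$. Map each $z\in W\cap Z$ to the least $k$ with $z\in X_k$, and the
rest of $W$ to $0$. As $W$ is not good, this function is bounded on a subslice
of $W$. So a finite union of the $X_k$ contains a trace, which is impossible.

\emph{Singletons.} Let $z\in W\cap Z$, where $W=\{u>r\}$. Since $z\in D$, the
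set $\{u>u(z)\}$ is non-empty. It is therefore a subslice of $W$, and contains
another point of $Z$. So no trace is a singleton.

\emph{Disjointing.} Given a family $(X_j)$ with pairwise intersections in $I$,
put
\[
X_j^*:=Z\cap\bigcup\{W^\circ\mid W\cap Z\subseteq X_j\}\subseteq X_j.
\]
If $X_j^*$ and $X_k^*$ intersect, then by Claim~\ref{c:core} the set
$X_j\cap X_k$ contains a trace, so $j=k$. Each trace $W\cap Z\subseteq X_j$
meets $X_j^*$, because $W^\circ$ contains a slice. So
$X_j\setminus X_j^*\in I$.

Finally, suppose that $|U|\le2^{\aleph_0}=\aleph_1$. Then there are at most
$\aleph_1$ traces. Each is uncountable, since countable sets belong to $I$. By
a recursion of length at most $\omega_1$ we can pick two new points from each
trace. The first points and the second points show that $W_1$ resolves $A$,
contrary to Claim~\ref{c:irr}.
\end{proof}

The second lemma is known; see \cite{For10} for the disjointing property and
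\cite{JMMP80} for precipitous ideals. We recall how it follows from this
standard consequence of the core model theory of Dodd and Jensen
\cite{DJ81,Mit10}.

\begin{quote}
If there is no inner model with a measurable cardinal, then in no set-generic
extension of the universe $V$ is there an elementary embedding of $V$ into a
transitive class that moves an ordinal.
\end{quote}

(Under this assumption the core model is unchanged by set forcing and has no
non-trivial elementary embedding into a transitive class.)

\begin{lemma}\label{lem:inner}
If a disjointing ideal exists, then there is an inner model with a measurable
cardinal.
\end{lemma}

\begin{proof}
Let $I$ be such an ideal on $Z$, which we may take to be an ordinal. Force with
the subsets of $Z$ outside $I$, ordered by inclusion, and form the ultrapower
of $V$ by the generic ultrafilter.

Suppose a condition $X$ forces that $[\dot g_0]>[\dot g_1]>\cdots$ are ordinals
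of the ultrapower. For each $k$ take a maximal antichain below $X$ that decides
$\dot g_k$, and make it disjoint. Combining the decided functions gives one
ordinal-valued function $g_k\in V$ such that $X$ forces $[\dot g_k]=[g_k]$.
Each set $\{z\in X\mid g_{k+1}(z)\ge g_k(z)\}$ then lies in $I$. A point of $X$
outside their union yields an infinite descending sequence of ordinals, which
is impossible.

So the ultrapower is well-founded and gives an elementary embedding $j$ of $V$
into a transitive class. Since $I$ contains the singletons, the identity
function represents an ordinal below $j(Z)$ that is not of the form $j(z)$.
Hence $j$ moves an ordinal.
\end{proof}

This proves Theorem~\ref{thm:convex}. We now show that some set-theoretic
assumption is needed in it.

\begin{theorem}[Separation II]\label{thm:cohen}
Let $\kappa$ be a measurable cardinal. In the extension obtained by adding
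$\kappa$ Cohen reals there is a bounded two-player game with correlated beliefs
in which $\Ra$ is order independent and $\to$ is not.
\end{theorem}

\begin{proof}
\setcounter{claim}{0}
In the ground model $V$ fix a $\kappa$-complete non-principal ultrafilter
$\mathcal U$ on $\kappa$. Consider the functions
$h:\kappa\to\kappa\times\N$ in $V$ that are constant on no set in
$\mathcal U$. Let $\Lambda\in V$ contain exactly one of them from each class
modulo $\mathcal U$. We arrange that $\Lambda$ contains the functions
$h_k(\xi):=(\xi,k)$ for $k\ge1$.

Force with the finite partial functions from $\kappa\times\N$ to $\{0,1\}$, and
let $c$ be the generic function. In $V[c]$ define
$\pi:\kappa\to\{0,1\}^\Lambda$ by
\[
\pi(\xi)(h):=c(h(\xi)).
\]
A \emph{cylinder} is a subset of $\{0,1\}^\Lambda$ obtained by prescribing the
values of finitely many distinct coordinates. For a cylinder $C$ and
$F\in\mathcal U$ put $[C,F]:=F\cap\pi^{-1}(C)$.

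The first claim is a version of the classical analysis of a measure after Cohen
forcing; compare \cite{Pri70,Kun83}.

\begin{claim}\label{c:force}
The following hold in $V[c]$.
\begin{enumerate}
\item[(a)] Every countable intersection of members of $\mathcal U$ contains a
member of $\mathcal U$.
\item[(b)] For each $\xi<\kappa$ we have $\pi(\xi)(h_k)=0$ for infinitely many
$k$.
\item[(c)] Every set $[C,F]$ is non-empty.
\item[(d)] Every function $f:\kappa\to\N$ is constant on some set $[C,F]$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) By the countable chain condition, each countable subset of $\mathcal U$ in
$V[c]$ is contained in a countable subset of $\mathcal U$ that belongs to $V$.

(b) By genericity each sequence $c(\xi,\cdot)$ has infinitely many zeros.

(c) Let $C$ prescribe the coordinates $g_1,\ldots,g_m$, and let $p$ be a
condition. For $\mathcal U$-almost all $\xi$ the points
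$g_1(\xi),\ldots,g_m(\xi)$ are distinct and outside the domain of $p$. For such
a $\xi\in F$, some extension of $p$ forces $\xi\in[C,F]$.

(d) Let $p$ force that $\dot f$ maps $\kappa$ to $\N$. In $V$ choose for each
$\xi$ a condition $p_\xi\supseteq p$ that decides $\dot f(\xi)$. By countable
completeness there is $F\in\mathcal U$ on which the decided value is a constant
$k$ and
\[
p_\xi\setminus p=\{(g_1(\xi),\epsilon_1),\ldots,(g_m(\xi),\epsilon_m)\},
\]
where $m$ and the bits $\epsilon_j$ do not depend on $\xi$, and the points
$g_1(\xi),\ldots,g_m(\xi)$ are distinct. After shrinking $F$, each $g_j$ either
is constant on $F$ or agrees on $F$ with a member of $\Lambda$. These members
of $\Lambda$ are distinct.

Let $q$ be $p$ together with the constant pairs, and let $C$ be the cylinder
prescribed by the other pairs. Then $q$ forces that $p_\xi\subseteq c$, and
hence $\dot f(\xi)=k$, for all $\xi\in[C,F]$. As $p$ was arbitrary, (d)
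follows.
\end{proof}

From now on we work in $V[c]$. Let $\lambda$ be the fair coin-tossing measure
on $\{0,1\}^\Lambda$. For a cylinder $C$ let $k(C)$ be the largest $k$ such
that $C$ prescribes the coordinate $h_k$, or $0$ if there is none. For
$\sigma\in\{0,1\}^\Lambda$ put
\[
y(\sigma):=\sum_{k\ge1}2^{-k}\sigma(h_k),\qquad
v_C(\sigma):=4^{-k(C)}\bigl(1_C(\sigma)+\lambda(C)\,y(\sigma)\bigr).
\]
Let $D:=\kappa\cup\{e_0,e_1,\ldots\}$, where the $e_m$ are new points. Let $L$
consist of a symbol $*$ and all pairs $(C,F)$. For $\xi<\kappa$ and $m\in\N$
define
\begin{align*}
u_{C,F}(\xi)&:=1_F(\xi)\,v_C(\pi(\xi)), & u_{C,F}(e_m)&:=4^{-k(C)}\lambda(C),\\
u_*(\xi)&:=0, & u_*(e_m)&:=1-2^{-m}.
\end{align*}
All values lie in $[0,2]$.

\begin{claim}
This family is blocking.
\end{claim}

\begin{proof}
Take a well-ordering $\prec$ of $D$. If some $\xi<\kappa$ comes after all
$e_m$, then $u_*$ vanishes from $\xi$ onwards and we are done. Otherwise choose
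$f:\kappa\to\N$ with $\xi\prec e_{f(\xi)}$ for all $\xi$. By (d), $f$ has a
constant value $m$ on some $[C,F]$. So all of $[C,F]$ precedes $e_m$. Outside
$[C,F]$ the function $u_{C,F}$ is at most
$4^{-k(C)}\lambda(C)=u_{C,F}(e_m)$.
\end{proof}

\begin{claim}
In the game $H_2$ of this family no $d\in D$ is a best response to a belief
$\mu\in\Delta(L\cup\{b\})$.
\end{claim}

\begin{proof}
If $\mu(b)=1$, then $a$ is better than $d$. Otherwise we show that the expected
payoff $u=\sum_{\ell\in L}\mu(\ell)u_\ell$ has no maximum on $D$. This is clear
if $\mu$ gives no weight to the pairs, since $u$ is then a positive multiple of
$u_*$.

So let $(C_j,F_j)$ be the pairs with positive weight, and let $w_j$ be their
weights. Put
\[
v:=\sum_jw_jv_{C_j},\qquad \theta:=\sum_jw_j4^{-k(C_j)}\lambda(C_j)>0.
\]
The function $v$ is continuous on the compact space $\{0,1\}^\Lambda$. On
$\kappa$ we have $u\le v\circ\pi$, with equality on $\bigcap_jF_j$. By (a) and
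(c) the image of this intersection under $\pi$ is dense. Hence
\[
\sup_{\xi<\kappa}u(\xi)=\max v.
\]

Consider $\xi<\kappa$. By (b) there is $k$ with $\pi(\xi)(h_k)=0$ and
$2^{-k}<\theta$. Change this coordinate of $\pi(\xi)$ to $1$. The terms of $v$
that involve $y$ gain $\theta2^{-k}$ in total. An indicator $1_{C_j}$ can
change only if $k(C_j)\ge k$, so the other terms lose at most
$4^{-k}<\theta2^{-k}$. Thus $u(\xi)\le v(\pi(\xi))<\max v$.

Finally, consider $e_m$. If $\mu(*)>0$, then $u(e_{m+1})>u(e_m)$. If
$\mu(*)=0$, then
\[
u(e_m)=\theta<\tfrac32\theta=\int v\,d\lambda\le\max v.\qedhere
\]
\end{proof}

The Separation Lemma~\ref{lem:sep} now yields the theorem.
\end{proof}

Theorems~\ref{thm:convex} and~\ref{thm:cohen} together give the exact strength
of the question.

\begin{corollary}
The following statements are equiconsistent over ZFC.
\begin{enumerate}
\item[(i)] There is a measurable cardinal.
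\item[(ii)] In some bounded game with correlated beliefs, $\to$ and $\Ra$ have
different sets of outcomes.
\item[(iii)] In some bounded two-player game with correlated beliefs, $\Ra$ is
order independent and $\to$ is not.
\end{enumerate}
Statements (ii) and (iii) are false in the constructible universe.
\end{corollary}

\section{Piecewise continuous games}

We now turn to a class of games that needs neither convexity of the beliefs nor
additional axioms. Fix an o-minimal expansion of the real field in a countable
language. \df{Definable} means definable in it with real parameters, and
$K$-definable means that the parameters come from $K$. The reader may take
definable to mean semialgebraic.

We use the following facts about dimension; see \cite[Chapters 3 and 4]{Dri98}.
In a definable family the dimension of the fibres is definable, over the same
parameters. A definable set whose fibres all have dimension $k$, over a base of
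dimension $m$, has dimension $m+k$. For a non-empty definable set $X$ we have
$\dim(\overline X\setminus X)<\dim X$. Finally, a $K$-definable subset of
$\R^k$ has dimension $k$ if it contains a tuple that is independent over $K$
with respect to definable closure.

Call a real function on a set $T\subseteq\R^d$ \df{piecewise lower
semicontinuous} if $\R^d$ has a finite partition into definable sets $X$ such
that its restriction to each $T\cap X$ is lower semicontinuous. Neither $T$ nor
the function has to be definable.

\begin{theorem}[Equivalence II]\label{thm:tame}
Consider a game and a belief structure with property \textbf{A}. Suppose that
for each player $i$
\begin{itemize}
\item $T_i$ is a subset of a Euclidean space,
\item $p_i(\cdot,t)$ is piecewise lower semicontinuous for every $t\in T_{-i}$,
\item each belief $\mu$ is a probability measure on $T_{-i}$ for which all
functions $p_i(s,\cdot)$ are measurable, and
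$p_i(s,\mu)=\int p_i(s,t)\,d\mu(t)$,
\item $p_i$ is bounded, or all beliefs of player $i$ have finite support.
\end{itemize}
Then the game has the splitting property.
\end{theorem}

The set removed in a $\to$ step need not be definable, or even measurable. So
we need a colouring result for arbitrary subsets of $\R^d$. Its proof uses the
decomposition method of Davies \cite{Dav63}; see \cite{SS18} for an exposition
and \cite{Sch00} for related colourings of Euclidean space.

\begin{lemma}[Colouring]\label{lem:colour}
For every $D\subseteq\R^d$ there is $f:D\to\N$ with the following property. For
each infinite $A\subseteq D$ there is a definable $Y\subseteq\R^d$ such that
\begin{enumerate}
\item[(i)] $A\cap Y$ is infinite, while every definable set of dimension less
than $\dim Y$ contains only finitely many points of $A$,
\item[(ii)] for every $M\in\N$, all but finitely many points of $A\cap Y$ lie
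in the closure of $Y\cap\{f\ge M\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\setcounter{claim}{0}
For each definable $Y\subseteq\R^d$ fix a countable dense subset $Q_Y$ of
$D\cap Y$. Call $K\subseteq\R$ \emph{full} if it is definably closed and
$Q_Y\subseteq K^d$ for all $K$-definable $Y$. The union of a non-empty chain of
full sets is full. Every $K\subseteq\R$ lies in a least full set, which has
cardinality at most $|K|+\aleph_0$.

\begin{claim}\label{c:davies}
Every full set $K$ has a well-ordered sequence $(K_\alpha)$ of countable full
subsets such that
\begin{itemize}
\item each finite subset of $K$ is contained in some $K_\alpha$,
\item for each $\alpha$ there are finitely many full sets $N_1,\ldots,N_r$ such
that a finite set is contained in some $K_\beta$ with $\beta<\alpha$ iff it is
contained in some $N_j$.
\end{itemize}
\end{claim}

\begin{proof}
We use induction on $|K|$. For countable $K$ take the one-term sequence, with
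$r=0$. Otherwise $K$ is the union of an increasing well-ordered chain
$(K^\xi)$ of full sets of smaller cardinality. Concatenate their sequences. For
a term in the $\xi$th block take the sets $N_j$ given by the induction
hypothesis, together with $\bigcup_{\eta<\xi}K^\eta$ if $\xi>0$.
\end{proof}

\begin{claim}\label{c:dim}
If $N$ is full and $Y\subseteq\R^d$ is definable of dimension $e$, then
$Y\cap N^d$ is contained in a closed $N$-definable set of dimension at most
$e$.
\end{claim}

\begin{proof}
If $Y$ is $N$-definable, take its closure. Otherwise write $Y=Y_c$, where
$(Y_t)_{t\in\R^k}$ is an $N$-definable family and the tuple $c$ is independent
over $N$. Replacing the fibres of dimension greater than $e$ by the empty set,
we may assume that $\dim Y_t\le e$ for all $t$. Put
\[
P_z:=\{t\mid z\in Y_t\},\qquad E:=\{z\in\R^d\mid\dim P_z=k\}.
\]
The set $E$ is $N$-definable, and
$\dim E+k\le\dim\{(z,t)\mid z\in Y_t\}\le k+e$. If $z\in Y\cap N^d$, then
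$P_z$ is $N$-definable and contains $c$, so $z\in E$. The closure of $E$ is the
required set.
\end{proof}

Apply Claim~\ref{c:davies} to $\R$. The countable sets
\[
D_\alpha:=(D\cap K_\alpha^d)\setminus\bigcup_{\beta<\alpha}K_\beta^d
\]
partition $D$. Let $f$ be injective on each of them.

Given $A$, let $e$ be the least dimension of a definable set that contains
infinitely many points of $A$. Let $\alpha$ be least such that some
$K_\alpha$-definable set $Y$ of dimension $e$ does so. Then $(i)$ holds.

Take the sets $N_j$ for this $\alpha$, and sets $E_j\supseteq Y\cap N_j^d$ as
in Claim~\ref{c:dim}. Each $E_j$ uses finitely many parameters from $N_j$, so
it is $K_\beta$-definable for some $\beta<\alpha$. By the minimality of $e$ and
$\alpha$, the closed set $E:=\bigcup_jE_j$ contains only finitely many points
of $A$.

Put $Q:=Q_Y\setminus E$. Its closure contains $(A\cap Y)\setminus E$. We have
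$Q\subseteq K_\alpha^d$ because $K_\alpha$ is full. Every point of
$Y\cap K_\beta^d$ with $\beta<\alpha$ lies in some $N_j^d$, and so in $E$.
Hence $Q\subseteq D_\alpha$, and only finitely many points of $Q$ have $f<M$.
Deleting them from $Q$ removes at most these points from its closure. This
proves $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Let $(S,U,D)$ be the elimination problem of player $i$ in a step $G\to G'$, and
let $f$ be given by the Colouring Lemma~\ref{lem:colour}. By the Splitting
Lemma~\ref{lem:split} it suffices to show that $f$ is a schedule. So fix
$M\in\N$ and a slice $\{u>r\}$, where $u=p_i(\cdot,\mu)$.

Since $u$ has no maximum on the slice, the slice contains a sequence $(z_k)$
along which $u$ strictly increases. Take $Y$ for the set $A$ of its terms.
After passing to a subsequence we may assume that for every $k$
\[
z_k\in Y\quad\text{and}\quad z_k=\lim_{m}q_{k,m},\qquad
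\text{where } q_{k,m}\in Y\cap\{f\ge M\}\subseteq D.
\]
Define measurable functions on $T_{-i}$ by
\[
\delta_k(t):=\limsup_m\ \max\{0,\ p_i(z_k,t)-p_i(q_{k,m},t)\}.
\]

Fix $t$, and let $X_1,\ldots,X_l$ be the partition for $p_i(\cdot,t)$. The set
\[
B:=\bigcup_j\bigl(\overline{Y\cap X_j}\setminus(Y\cap X_j)\bigr)
\]
has dimension less than $\dim Y$, so it contains only finitely many $z_k$.
Every point of $Y\setminus B$ has a neighbourhood in $Y$ that lies within one
piece $X_j$. By lower semicontinuity on that piece, $\delta_k(t)=0$ for all
large $k$.

If $p_i$ is bounded, Fatou's lemma and bounded convergence now give
\[
\limsup_m\,\bigl(u(z_k)-u(q_{k,m})\bigr)\le\int\delta_k\,d\mu
\qquad\text{and}\qquad\lim_k\int\delta_k\,d\mu=0.
\]
If $\mu$ has finite support, both statements are immediate. Since
$u(z_k)\ge u(z_0)>r$ for all $k$, some $q_{k,m}$ lies in the slice. So $f$
takes a value of at least $M$ on it.
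\end{proof}

\begin{example}
In the Hotelling game of \cite{Apt05} two sellers choose locations in
$(0,100)$. If these differ, the seller on the left receives their midpoint and
the other receives $100$ minus the midpoint. Otherwise both receive $50$. Apt
shows for pure beliefs that $H\to(\{50\},\{50\})$, and remarks that $\Ra$ does
not reduce this game.

By Theorem~\ref{thm:tame}, however, $\Ra$ reaches the same Nash equilibrium.
Here a schedule can be written down. Each slice is an infinite semialgebraic
subset of the line, so it contains an interval. Hence we may first remove all
irrational locations, and then, in round $k\ge1$, all locations other than $50$
whose denominator in lowest terms is $k$.
\end{example}

\section{Concluding remarks}

Apt \cite{Apt05} discusses which of his reduction relations should be adopted.
For the games of Theorem~\ref{thm:tame} the choice between $\to$ and $\Ra$ does
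not affect the possible outcomes, even when there are many of them. For
arbitrary games it can decide whether the procedure is order independent.

The difference also affects Pearce's procedure, which removes all NBR in each
round. In any of our counterexamples delete the strategy $x$ and make the
payoff of player 2 constant. Pearce's procedure then removes $D$ in the first
round and stops. By the blocking property, no sequence of conservative steps
removes all of $D$.

The upper bound in property \textbf{Conv} cannot be dropped. In the proof of
Theorem~\ref{thm:zfc} put $u_\ell(\ell(k)):=k+1$, and consider $H_2$ with
finitely supported correlated beliefs. The family is still blocking, and every
mixture of its members is unbounded. So the Separation Lemma~\ref{lem:sep}
gives a counterexample in ZFC.

Finally, our counterexamples for mixed beliefs use countably supported
distributions, and we do not claim that their payoffs are Borel. For bounded
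Borel games with Borel beliefs the splitting property holds under either
assumption of Theorem~\ref{thm:convex}. We do not know whether it is provable
for these games in ZFC alone.

\end{document}
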